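# Minimax Regret for Online Configuration of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a configurator that repeatedly selects the transition function of an episodic Markov decision process, from an arbitrary compact set, against an agent with a fixed unknown policy. For a deterministic agent and stochastic losses, Maran et al. (2024) proved regret $\widetilde{\mathcal O}(|X|\sqrt T+H|X|)$ and a lower bound $\Omega(\sqrt{|X|T})$, where $|X|$ is the number of states, $H$ the horizon and $T$ the number of episodes. We show that the minimax regret is
$$\Theta\big(\min\{HT,\ \sigma\sqrt{H|X|T}+H|X|\}\big),$$
where $\sigma\le1$ bounds the variation of each loss over time. There are no logarithmic factors and no dependence on the number of actions, and the upper bound also holds for adversarial losses. We then allow the agent to randomize. If its policy has $D$ free parameters, the minimax regret gains the additive term $H\sqrt{DT}$, up to logarithmic factors. Our algorithm attains this rate without knowing $D$, and we show that some logarithmic factor is unavoidable already for $D=1$.

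## Introduction

In the online configuration problem of Maran et al. (2024), the learner controls the environment of a Markov decision process (MDP) and someone else chooses the actions. Before each episode the learner, called the *configurator*, selects a transition function. It then watches an agent cross the MDP and pays a loss at every state-action pair visited. A platform that rearranges its pages for a returning user is one example. An attacker who perturbs the dynamics faced by a trained controller is another.

The configurator does not know the agent's policy, so it does not know how likely a configuration is to reach a given state. Optimal bandit algorithms usually divide observed losses by exactly these probabilities. We determine how much this ignorance costs.

### Related Work

**Configurable MDPs.** Metelli, Mutti, and Restelli (2018) introduced configurable MDPs, and Ramponi et al. (2021) studied an online version with finitely many configurations. The closest work is Maran et al. (2024), who treat continuous decision spaces and a fixed deterministic agent. For deterministic losses they prove regret $(H+1)|X|$ and a matching lower bound (their Theorems 4 and 5). For stochastic losses they prove the bounds quoted in the abstract (their Theorems 6 and 7). They leave adversarial losses open.

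**Semi-bandits.** With a *known* deterministic policy and stochastic losses, the problem is a semi-bandit with probabilistically triggered arms. The analyses of Wang and Chen (2017) and Liu et al. (2024) then give $\widetilde{\mathcal O}(\sqrt{H|X|T})$, so this polynomial rate is to be expected. The square-root potential that removes logarithms from bandit and semi-bandit bounds is due to Audibert and Bubeck (2009) and Audibert, Bubeck, and Lugosi (2014). Their algorithms use known observation probabilities.

**Online learning in MDPs.** Zimin and Neu (2013) run mirror descent over occupancy measures with known transitions. In that setting, Ito et al. (2025) obtain a leading term free of logarithms. Rosenberg and Mansour (2019) and Jin et al. (2020) handle unknown transitions through confidence sets. Recently, Li and Tsuchiya (2026) and Zhang (2026) reached the optimal leading term $\widetilde{\mathcal O}(H\sqrt{|X||A|T})$ for unknown transitions and bandit feedback. Their learner chooses freely at each state, whereas our decision space may couple all states. Even where a reduction to their setting is possible, it loses a factor of at least $\sqrt H$ in the leading term against our bound for deterministic agents.

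**Techniques.** Discarding data that pass through unexplored parts of an MDP, and enlarging the model as they are explored, are established ideas (Chen, Pacchiano, and Zhang 2024; Li and Tsuchiya 2026). Dividing by a power of a probability appears in off-policy learning (Aouali et al. 2023). Our Lemma 1 is a weighted form of the composition and probability-preservation properties of Rényi divergence (see Mironov 2017).

### Original Contribution

For deterministic agents, we determine the minimax regret up to a universal constant, for every $T$ (Theorems 1 and 2). Compared with Maran et al. (2024), the leading term of the upper bound decreases by a factor of order $\sqrt{|X|\log T/H}$, and the lower bound increases by $\sqrt H$. The same theorem covers adversarial losses and recovers their constant regret for deterministic losses.

For randomized agents, we prove bounds that match up to logarithms, again for every $T$ (Theorems 3 and 4). The main tool is a loss estimator that remains optimistic under every configuration, although the visiting probabilities are unknown. We do not determine the exact logarithmic factors in this case, but Proposition 5 shows that they cannot all be removed.

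## Problem Formulation

### Online MDPs

The finite state space $X$ is split into layers $X_0=\{x_0\},X_1,\dots,X_H=\{x_H\}$, and $A$ is a finite action set. We write $Z=(X\setminus X_H)\times A$ for the set of pairs. A transition function $P$ maps each $(x,a)\in X_h\times A$ to a distribution on $X_{h+1}$. A policy $\rho$ assigns a distribution $\rho(\cdot|x)$ on $A$ to each nonterminal state.

### Continuous Configurable MDPs

The configurator knows $X$, $A$, $H$, $T$ and a nonempty compact set $\mathcal I$ of transition functions. The agent follows a fixed unknown policy $\pi$. Episode $t$ has three steps.

1. The environment fixes a hidden table $\ell_t\in[0,1]^Z$, possibly at random and as a function of earlier episodes.
2. The configurator selects $P_t\in\mathcal I$, possibly using fresh randomness.
3. A trajectory $(x_h,a_h)_{h=0}^{H-1}$ is drawn from $(P_t,\pi)$. The configurator observes it, together with the losses $\ell_t(x_h,a_h)$.

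Losses are *stochastic* if the tables are i.i.d., and *deterministic* if they are constant. The configurator is given $\sigma\in(0,1]$ such that $|\ell_t(z)-\ell_s(z)|\le\sigma$ for all $s,t,z$. The value $\sigma=1$ is always valid.

We measure the randomness of the agent by
$$D=\sum_{x\notin X_H}\big(|\operatorname{supp}\pi(\cdot|x)|-1\big).$$
Thus $D=0$ exactly when $\pi$ is deterministic. The number of pairs with $\pi(a|x)>0$ is $M=|X|-1+D\ge H$.

### Occupancy Measures and Performance Metric

Let $d^{P,\rho}(z)$ be the probability of visiting the pair $z$ under $(P,\rho)$, so that $\sum_z d^{P,\rho}(z)=H$. We bound
$$R_T=\max_{P\in\mathcal I}\ \mathbb E\sum_{t=1}^T\langle d^{P_t,\pi}-d^{P,\pi},\ell_t\rangle .$$
For stochastic losses this is the expected regret analyzed by Maran et al. (2024). For a fixed loss sequence it is the expected regret against the best configuration in hindsight. For an adaptive adversary it is the pseudo-regret.

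## Generality of the Setting

The set $\mathcal I$ need not be convex or a product over states. It may describe the state and action attacks discussed by Maran et al. (2024), or a total-variation budget shared by all pairs.

Every policy $\pi$ is optimal for the reward $\mathbf 1\{\pi(a|x)>0\}$, whatever the transitions. Requiring the agent to be optimal for an unknown reward therefore excludes none of our instances. An optimal deterministic policy always exists, but the agent need not use it, and our results show that this changes the regret.

## Deterministic Agents

### Algorithm

Algorithm 1, *Weighted Mirror Configuration Search* (W-MCS), performs mirror descent on the set $Z_t$ of pairs visited before episode $t$. It uses the Bregman divergence of $-2\sum_z\sqrt{q(z)}$:
$$B_t(u,y)=\sum_{z\in Z_t}b(u(z),y(z)),\qquad b(u,y)=\frac{u}{\sqrt y}-2\sqrt u+\sqrt y\ \ge0 .$$
Three further ingredients are computed from past trajectories:

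- a compact set $\Pi_t$ of plausible policies;
- weights $w_t:Z\to[0,1]$ that vanish outside $Z_t$;
- a smoothing parameter $\gamma_t\in[0,1]$.

For a deterministic agent we take
$$\Pi_t=\{\rho:\rho(a|x)=1\ \ \forall (x,a)\in Z_t\},\qquad w_t=\mathbf 1_{Z_t},\qquad\gamma_t=0. \tag{1}$$
Let $\mathbf 1_t(z)$ indicate that $z$ is visited in episode $t$, and write $s_+=\max\{s,0\}$.

**Algorithm 1: W-MCS.** Set $\eta=1/(\sigma\sqrt T)$ and $Z_1=\emptyset$. For $t=1,\dots,T$:

1. Let $\mathcal Q_t=\operatorname{conv}\{d^{P,\rho}|_{Z_t}:P\in\mathcal I,\ \rho\in\Pi_t\}$.
2. Compute $q_t=\arg\min_{q\in\mathcal Q_t}\{\eta\langle q,f\rangle+B_t(q,y_t)\}$.
3. Write $q_t$ as a finite mixture $\sum_i\alpha_i\,d^{P^i,\rho^i}|_{Z_t}$, and play $P^i$ with probability $\alpha_i$.
4. Observe the episode and set $W_t=\prod_{h<H}w_t(x_h,a_h)$.
5. For $z\in Z_t$, set
$$\widehat g_t(z)=\frac{W_t\,\mathbf 1_t(z)\,(\ell_t(z)-f(z))}{q_t(z)^{1/(1+\gamma_t)}},\qquad y_{t+1}(z)=\big(q_t(z)^{-1/2}+\eta\widehat g_t(z)\big)^{-2}.$$
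6. Add the newly visited pairs one at a time to obtain $Z_{t+1}$. If $z$ is the $j$-th pair discovered overall, set $y_{t+1}(z)=H/j$ and $f(z)=(\ell_t(z)-\sigma)_+$.

In the first episode the vectors are empty and any configuration may be played. If some $\mathcal Q_t$ contains no strictly positive vector, the algorithm plays a fixed configuration from then on. Almost surely this does not happen while $\pi\in\Pi_t$.

### Upper and Lower Regret Bounds

**Theorem 1.** *Let $\pi$ be deterministic. For every $\mathcal I$ and every loss process, Algorithm 1 with (1) satisfies*
$$R_T\le7\sigma\sqrt{H|X|T}+H|X| .$$

*Proof Sketch.* A trajectory contained in $Z_t$ has the same probability under all plausible policies. Keeping only such trajectories makes the estimator optimistic and bounds its second moment. Each discarded episode reveals a new pair. The initial values $H/j$ make the total divergence introduced by new coordinates at most $3\sqrt{H|X|}$. Complete proofs of all results are in the Appendix. □

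For deterministic losses any $\sigma>0$ is valid. The choice $\sigma=1/(7\sqrt{HT})$ recovers the bound $(H+1)|X|$ of Maran et al. (2024).

In all lower bounds, $H\ge3$, $|X|\ge4H$, $|A|\ge2$ and $\sigma\in(0,1]$ are given, and $c>0$ denotes a universal constant.

**Theorem 2.** *For every $T$ there are a layering of $X$ and a polytope $\mathcal I$ on which every algorithm suffers*
$$R_T\ge c\min\{HT,\ \sigma\sqrt{H|X|T}+H|X|\}$$
*for some deterministic agent and some stochastic losses that are independent across pairs.*

*Proof Sketch.* The first term comes from placing a separate bandit problem in each layer. The second comes from states where one unknown action decides the loss of the rest of the episode. □

## Randomized Agents

A single visit no longer reveals the policy at a state. Requiring the weighted true probability of every trajectory to lie below its plausible probability would force a discount proportional to the estimation error at every step. We require only a moment bound on their ratio. The discount then becomes quadratic in the estimation error, and the exponent $1/(1+\gamma_t)$ restores optimism.

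### Algorithm

Let $L=\log(4|X||A|T^2)$. Let $N_t(x)$ and $N_t(x,a)$ count the visits before episode $t$, and let $k_t(x)$ be the number of distinct actions seen at $x$ by then.

The set $\Pi_t$ consists of the policies $\rho$ that satisfy, at each visited state $x$,
$$\left|\sqrt{\rho(a|x)}-\sqrt{\frac{N_t(x,a)}{N_t(x)}}\right|\le\sqrt{\frac L{N_t(x)}}\ \ \text{ if }(x,a)\in Z_t,\qquad\sum_{a:(x,a)\notin Z_t}\rho(a|x)\le\frac{k_t(x)L}{N_t(x)}. \tag{2}$$
Set $D_t=\sum_x(k_t(x)-1)_+$ and, for $(x,a)\in Z_t$,
$$\gamma_t=\min\{1,20\sqrt{LD_t/T}\},\qquad\kappa_t(x,a)=\frac{25L}{N_t(x,a)}+\frac{75k_t(x)L}{N_t(x)}. \tag{3}$$
The weights on $Z_t$ are
$$w_t(x,a)=\begin{cases}(1-L/N_t(x))_+&\text{if }k_t(x)=1,\\(1-\kappa_t(x,a)/\gamma_t)_+&\text{if }k_t(x)\ge2.\end{cases} \tag{4}$$
None of these quantities requires knowledge of $D$.

### Theoretical Guarantees

We begin with the lower bound.

**Theorem 3.** *For every $T$ and every integer $0\le D_0\le(|X|-1)(|A|-1)$, there are a layering and a polytope $\mathcal I$ on which every algorithm suffers*
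$$R_T\ge c\min\{HT,\ \sigma\sqrt{H|X|T}+H\sqrt{D_0T}+H|X|\}$$
*for some agent with $D\le D_0$ and some stochastic losses.*

*Proof Sketch.* We hide order $D_0$ small biases in the policy. For each bias, the configurator must guess which of two actions is the more frequent. □

Since $R_T\le HT$ always holds, the next result matches this bound up to logarithms.

**Theorem 4.** *For every $\mathcal I$, every policy $\pi$ and every loss process, Algorithm 1 with (2)–(4) satisfies*
$$R_T\le7\sigma\sqrt{H|X|T}+43L^{3/2}H\sqrt{DT}+2L^2H|X| .$$

*Proof Sketch.* The likelihood ratio of a trajectory under two policies does not depend on the configuration. The weights control its moment of order $1/\gamma_t$, and Hölder's inequality gives optimism. Smoothing at level $\gamma$ costs $\widetilde{\mathcal O}(H\gamma T)$, while the discounts cost $\widetilde{\mathcal O}(HD/\gamma+H|X|)$. The choice (3) balances these costs. □

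One randomized state is enough to rule out a logarithm-free version of Theorem 4.

**Proposition 5.** *For $T\ge|X|$, there are a layering, a polytope $\mathcal I$ and known deterministic losses for which every algorithm suffers $R_T\ge cH|X|\log(T/|X|)$ against some agent with $D\le1$.*

Indeed, take $H=|X|/4$, $T=|X|^2$ and $D_0=1$. The expression in Theorem 3 is then $\mathcal O(|X|^2)$, whereas Proposition 5 gives $\Omega(|X|^2\log|X|)$.

## Conclusions

Against a deterministic agent, stochastic and adversarial losses have the same minimax regret up to constants, and the unknown policy costs only the additive term $H|X|$. A randomized agent costs a further $\widetilde\Theta(H\sqrt{DT})$, even when the losses are known.

**Future Works.** The exact logarithmic factors for $D\ge1$ remain open. So do sharp high-probability bounds and the case of agents that react to the configurator.

# Appendix

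## Computational Complexity of the Update

Suppose that $\mathcal I$ constrains each $P(\cdot|x,a)$ separately to a box or an $\ell_1$-ball. Both of our choices of $\Pi_t$ constrain each $\rho(\cdot|x)$ by linear inequalities. Following the linear programs of Maran et al. (2024), introduce flow variables $d(x,a,x')$ and multiply each constraint by the flow through its pair or state.

This represents $\mathcal Q_t$ as a projection of a polytope with polynomially many constraints. Step 2 is then a convex program of polynomial size, and its solution gives a single configuration for Step 3. For finite $\mathcal I$, one uses a scaled copy of the flow polytope for each configuration.

Our theorems assume that Step 2 is solved exactly. We make no efficiency claim for general $\mathcal I$.

## Omitted Proofs

### A General Regret Bound

Call episode $t$ *valid* if $\pi\in\Pi_t$ and the following hold for every $\rho\in\Pi_t$ and every nonterminal $x$. First, $\rho(a|x)>0$ whenever $w_t(x,a)>0$. Second,
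$$w_t(x,a)\,\pi(a|x)\le\rho(a|x)\quad\forall a,\qquad\text{if }\gamma_t=0, \tag{5}$$
$$\sum_{a:\,w_t(x,a)>0}\pi(a|x)\left(\frac{w_t(x,a)\,\pi(a|x)}{\rho(a|x)}\right)^{1/\gamma_t}\le1,\qquad\text{if }\gamma_t>0. \tag{6}$$
The inequalities in (5) imply the one in (6) for any $\gamma_t>0$.

Let $\tau$ be the number of episodes before the first invalid one, with $\tau=T$ if all are valid. The event $\{t\le\tau\}$ is determined before episode $t$. Write $\mathbb E_t$ for expectation given the earlier episodes and $\ell_t$, and define
$$m_t(z)=\mathbb E_t[W_t\mathbf 1_t(z)].$$
This vanishes outside $Z_t$. Almost surely $|Z_t|\le M$ for all $t$.

**Lemma 1.** *If $t\le\tau$, then $m_t(z)^{1+\gamma_t}\le q_t(z)$ for all $z\in Z_t$.*

*Proof.* Drop the index $t$, and fix $P\in\mathcal I$ and $\rho\in\Pi$. Let $p(\xi)$ and $r(\xi)$ be the probabilities of a trajectory $\xi$ under $(P,\pi)$ and $(P,\rho)$, and let $W(\xi)$ be its weight. All sums below range over trajectories with $pW>0$. On these $r>0$, and the transition probabilities cancel in
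$$Y:=\frac{Wp}{r}=\prod_{h<H}\frac{w(x_h,a_h)\,\pi(a_h|x_h)}{\rho(a_h|x_h)}.$$
We claim that
$$\sum_{\xi\ni z}pW=\sum_{\xi\ni z}rY\le d^{P,\rho}(z)^{1/(1+\gamma)}.$$
If $\gamma=0$, this holds because $Y\le1$ by (5).

If $\gamma>0$, sum out the layers from last to first, applying (6) at each. This gives $\sum_\xi pY^{1/\gamma}\le1$, and hence
$$\sum_\xi rY^{1+1/\gamma}=\sum_\xi pWY^{1/\gamma}\le1.$$
Hölder's inequality under $r$, with exponents $1+\gamma$ and $1+1/\gamma$, proves the claim.

Finally, average the claim over the mixture of Step 3 and use the concavity of $s\mapsto s^{1/(1+\gamma)}$. □

**Lemma 2.** *Let $u=d^{P,\pi}$ with $P\in\mathcal I$. Almost surely, $q_t$ is strictly positive for all $t\le\tau$, and*
$$\sum_{t\le\tau}\langle q_t-u,f+\widehat g_t\rangle\le\frac{3\sqrt{HM}}\eta+\eta\sum_{t\le\tau}\sum_{z\in Z_t}q_t(z)^{3/2}\widehat g_t(z)^2,$$
*where the $t$-th inner product is taken over $Z_t$.*

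*Proof.* Each pair of $Z_t$ has been visited, so it has positive probability under $(P',\pi)$ for some $P'\in\mathcal I$. Since $\pi\in\Pi_t$, averaging gives a strictly positive point of the compact convex set $\mathcal Q_t$.

The minimizer $q_t$ is also strictly positive. Otherwise, a step of size $s$ toward that point would reduce the objective by order $\sqrt s$ on the zero coordinates and increase it by only $\mathcal O(s)$ on the others.

The restriction of $u$ belongs to $\mathcal Q_t$, so first-order optimality gives
$$\langle\eta f+y_t^{-1/2}-q_t^{-1/2},\,u-q_t\rangle\ge0.$$
Direct expansion shows that
$$\langle y_t^{-1/2}-q_t^{-1/2},u-q_t\rangle=B_t(u,y_t)-B_t(u,q_t)-B_t(q_t,y_t).$$
Therefore
$$\eta\langle q_t-u,f\rangle\le B_t(u,y_t)-B_t(u,q_t). \tag{7}$$

The definition of $f$ gives $f\le\ell_t$, so $\widehat g_t\ge0$. In each coordinate of $Z_t$, using $1/(1+s)\le1-s+s^2$ for $s\ge0$,
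$$b(u,y_{t+1})-b(u,q_t)=\eta u\widehat g_t+\frac{\sqrt{q_t}}{1+\eta\widehat g_t\sqrt{q_t}}-\sqrt{q_t}\le\eta(u-q_t)\widehat g_t+\eta^2q_t^{3/2}\widehat g_t^{\,2}.$$
Together with (7), this yields
$$\eta\langle q_t-u,f+\widehat g_t\rangle\le B_t(u,y_t)-B_t(u,y_{t+1})+\eta^2\sum_{z\in Z_t}q_t(z)^{3/2}\widehat g_t(z)^2.$$
Sum over $t$. Each coordinate telescopes from the time of its insertion. If $z_1,z_2,\dots$ are the discovered pairs in order, the divergences contribute at most
$$\sum_jb(u(z_j),H/j)\le\sum_{j\le M}\sqrt{H/j}+\sqrt{M/H}\sum_zu(z)\le3\sqrt{HM}.\qquad\square$$

**Proposition 6.** *For any rule producing $(\Pi_t,w_t,\gamma_t)$, Algorithm 1 satisfies*
$$R_T\le7\sigma\sqrt{HMT}+H\,\mathbb E\sum_{t\le\tau}\Big(1-W_t+\gamma_t\log\frac{eM}H\Big)+HT\,\mathbb P(\tau<T).$$

*Proof.* Fix $u=d^{P,\pi}$ and work on $\{t\le\tau\}$. On $Z_t$ we have $f\ge0$ and $g_t:=\ell_t-f\in[0,2\sigma]$. Moreover,
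$$\mathbb E_t\widehat g_t=g_t\,m_t\,q_t^{-1/(1+\gamma_t)}.$$

**(Part 1)** *The comparator.* Lemma 1 gives $f+\mathbb E_t\widehat g_t\le\ell_t$ on $Z_t$. Losses outside $Z_t$ are nonnegative, so
$$\mathbb E_t\langle u,f+\widehat g_t\rangle\le\sum_{z\in Z}u(z)\ell_t(z).$$

**(Part 2)** *The second moment.* Using $W_t^2\le W_t$, Lemma 1, $q_t\le1$ and $\sum_zq_t(z)\le H$,
$$\mathbb E_t\sum_{Z_t}q_t^{3/2}\widehat g_t^{\,2}\le4\sigma^2\sum_{Z_t}q_t^{3/2-1/(1+\gamma_t)}\le4\sigma^2\sum_{Z_t}\sqrt{q_t}\le4\sigma^2\sqrt{HM}.$$

**(Part 3)** *The configurator.* Lemma 1 shows that both $q_t$ and $m_tq_t^{\gamma_t/(1+\gamma_t)}$ are at least $m_t^{1+\gamma_t}$. Hence
$$\mathbb E_t\langle q_t,f+\widehat g_t\rangle\ge\sum_zm_t(z)^{1+\gamma_t}\ell_t(z).$$
Let $\bar d_t(z)=\mathbb E_t\mathbf 1_t(z)\ge m_t(z)$. The conditional expected loss of the episode is $\langle\bar d_t,\ell_t\rangle$, and
$$\langle\bar d_t,\ell_t\rangle-\mathbb E_t\langle q_t,f+\widehat g_t\rangle\le\sum_Z(\bar d_t-m_t)+\sum_{Z_t}(m_t-m_t^{1+\gamma_t}).$$
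The first sum equals $H\,\mathbb E_t[1-W_t]$. The second is at most $\gamma_t\sum m_t\log(1/m_t)$, with $0\log(1/0)=0$. Put $s=\sum m_t\le H$. Jensen's inequality and the monotonicity of $s\log(eM/s)$ on $[0,M]$ give
$$\sum m_t\log(1/m_t)\le s\log(M/s)\le H\log(eM/H).$$

**(Part 4)** *Conclusion.* Take expectations in Lemma 2 and apply Parts 1–3. Our choice of $\eta$ gives $3/\eta+4\eta\sigma^2T=7\sigma\sqrt T$. Each episode after $\tau$ adds at most $H$. □

### Deterministic Agents

**Proof of Theorem 1.** Under (1) we have $\pi\in\Pi_t$. For $(x,a)\in Z_t$, every $\rho\in\Pi_t$ has $\rho(a|x)=1$, and elsewhere $w_t=0$. So all episodes are valid.

Also, $W_t=1$ unless episode $t$ discovers a new pair, so $\sum_t(1-W_t)\le M<|X|$. Proposition 6 gives the result. □

We use two families of instances for the lower bounds. Wherever the policy is unspecified, the agent plays a fixed known action. The first family repeats the construction of Auer et al. (2002) across layers, as in semi-bandit lower bounds (Audibert, Bubeck, and Lugosi 2014).

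**Lemma 3.** *With a known deterministic agent and independent stochastic losses, one can force $R_T\ge c\,\sigma\min\{HT,\sqrt{H|X|T}\}$.*

*Proof.* Put $K=\lfloor(|X|-2)/(H-1)\rfloor$ states in each inner layer, and make any remaining states unreachable. Then $K\ge4$ and $K\ge|X|/(2H)$. Let $\mathcal I$ contain all transition functions that avoid the unreachable states.

Set $\epsilon=\frac14\min\{1,\sqrt{K/T}\}$. Independently in each inner layer, choose one special state uniformly. Losses are $\sigma$ times a Bernoulli variable, with mean $\frac12-\epsilon$ at special states and $\frac12$ elsewhere. The best configuration visits all special states, and missing one costs $\sigma\epsilon$.

Fix a layer and the special states of the other layers. Let $n_i$ count the visits to state $i$ of this layer. Let $\mathbb P_i$ be the law of the interaction when $i$ is special, and $\mathbb P_0$ the law when no state of this layer is special. The chain rule gives
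$$\mathrm{KL}(\mathbb P_0,\mathbb P_i)=-\tfrac12\log(1-4\epsilon^2)\,\mathbb E_0n_i\le4\epsilon^2\,\mathbb E_0n_i.$$
By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_i\mathbb E_in_i\le\frac TK+T\epsilon\sqrt{2T/K}\le\frac{2T}3.$$
The average regret is therefore at least $(H-1)\sigma\epsilon T/3$, which has the claimed order. □

The second family uses two chains to amplify one decision, as in Theorem 5 of Maran et al. (2024). Layers $2,\dots,H-1$ each contain a good state with loss $0$ and a bad state with loss $1$. Good states lead to good states, bad states lead to bad states, and all other losses are zero. Layer 1 contains the remaining
$$K_0=|X|-2H+2\ge|X|/2+2$$
states. The losses are deterministic, so every $\sigma$ is valid.

**Lemma 4.** *Let $1\le K\le K_0$ and $1\le J\le|A|/2$ be integers. On this layering one can force:*

1. *$R_T\ge\frac{H-2}4\min\{T,K\}$ with a deterministic agent;*
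2. *$R_T\ge\frac{H-2}{16}\min\{T,\sqrt{KJT}\}$ with an agent having $D=K(2J-1)$.*

*Proof.* We use the method of Assouad (1983). The first transition is uniform on $K$ states of layer 1. Label $2J$ actions by $(j,s)\in[J]\times\{\pm1\}$.

Configurations are indexed by $p\in[-1,1]^{K\times J}$. At state $i$, action $(j,s)$ enters the bad chain with probability $(1-sp_{ij})/2$ and the good chain otherwise. All other transitions are fixed. For $\theta$ uniform on $\{\pm1\}^{K\times J}$ and $\epsilon\in(0,1]$, let
$$\pi_\theta((j,s)|i)=\frac{1+s\epsilon\theta_{ij}}{2J}.$$
With $n=KJ$, the expected loss of $p$ is $\frac{H-2}{2n}\sum_{ij}(1-\epsilon\theta_{ij}p_{ij})$. If $p^t$ is played in episode $t$, the regret of that episode is
$$\frac{(H-2)\epsilon}{2n}\sum_{ij}(1-\theta_{ij}p^t_{ij})\ \ge0. \tag{8}$$

For the first claim, take $J=1$ and $\epsilon=1$. As long as state $i$ is unvisited, $\theta_{i1}$ remains uniform given the history. Thus $\mathbb E[\theta_{i1}p^t_{i1}]\le(t-1)/K$. Summing (8) over $t\le\min\{T,K\}$ proves the claim.

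For the second claim, take $\epsilon=\frac14\min\{1,\sqrt{n/T}\}$. If two sign vectors differ in one coordinate, the KL divergence between their interaction laws is
$$\frac Tn\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{4\epsilon^2T}n\le\frac14.$$
Their total variation distance is thus below $1/2$. Pairing sign vectors along coordinate $(i,j)$ gives $\mathbb E[\theta_{ij}p^t_{ij}]\le1/2$. By (8), the average regret is at least $(H-2)\epsilon T/4$. □

**Proof of Theorem 2.** Lemma 4(1) with $K=K_0$ gives regret $cH\min\{T,|X|\}$. This suffices when $T\le|X|$. When $T>|X|$, it gives $cH|X|$, while Lemma 3 gives $c\sigma\sqrt{H|X|T}$. Choose the family with the larger bound. □

### Randomized Agents

**Proof of Theorem 3.** By Theorem 2, it suffices to force regret $cH\min\{T,\sqrt{D_0T}\}$ when $D_0\ge1$. Take
$$K=\min\{D_0,K_0\},\qquad J=\min\big\{\lfloor(D_0/K+1)/2\rfloor,\ \lfloor|A|/2\rfloor\big\}.$$
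Then $J\ge1$ and $K(2J-1)\le D_0$.

If $J$ equals the first term of the minimum, then $KJ\ge D_0/3$, because $\lfloor(s+1)/2\rfloor\ge s/3$ for $s\ge1$. Otherwise $D_0/K\ge3$, so $K=K_0$ and $KJ\ge|X||A|/6\ge D_0/6$. In both cases Lemma 4(2) gives the required bound. □

The upper bound needs two lemmas on the choices (2)–(4).

**Lemma 5.** *With probability at least $1-1/T$, we have $\pi\in\Pi_t$ for all $t\le T$.*

*Proof.* Generate in advance an i.i.d. sequence of actions from $\pi(\cdot|x)$ for each state, and use its entries on successive visits. Fix $x$ and consider the first $n\le T$ entries.

Let an action have probability $p$ and empirical frequency $\widehat p$. The Bernoulli divergence satisfies $\mathrm{kl}(\widehat p,p)\ge(\sqrt{\widehat p}-\sqrt p)^2$. By Chernoff's bound, the first condition of (2) fails for this action with probability at most $2e^{-L}$.

If the second condition fails, all $n$ entries lie in some nonempty $F\subseteq A$ with $\pi(A\setminus F|x)>|F|L/n$. For a given such $F$, this has probability at most $e^{-|F|L}$. The sum over $F$ is at most $\sum_{k\ge1}(|A|e^{-L})^k\le2|A|e^{-L}$.

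A union bound over actions, states and $n$ gives failure probability at most $4|X||A|Te^{-L}=1/T$. □

**Lemma 6.** *If $\pi\in\Pi_t$, then episode $t$ is valid.*

*Proof.* Fix $\rho\in\Pi_t$ and a state $x$. Suppress $t$ and $x$, and write $n=N_t(x)$ and $n_a=N_t(x,a)$.

If $k=0$, all weights vanish. If $k=1$, the only observed action satisfies $\rho(a)\ge(1-L/n)_+=w(a)$ by (2). In both cases the positivity requirement and the inequalities in (5) hold, which suffices for any $\gamma$.

Now let $k\ge2$. Then $\gamma>0$, and we set $\lambda=1/\gamma\ge1$. Let $G=\{a:n_a\ge25L\}$. Every action with positive weight belongs to $G$.

**(Part 1)** *Log-likelihood ratios.* For $a\in G$, put $\delta_a=\sqrt{L/n_a}\le1/5$. By (2), both $\pi(a)$ and $\rho(a)$ lie between $(1-\delta_a)^2n_a/n$ and $(1+\delta_a)^2n_a/n$. In particular they are positive, and $r_a=\log(\pi(a)/\rho(a))$ satisfies
$$|r_a|\le2\log\frac{1+\delta_a}{1-\delta_a}\le\frac{4\delta_a}{1-\delta_a}\le5\delta_a\le1.$$
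Consequently,
$$r_a^2\le\frac{25L}{n_a},\qquad\sum_{a\in G}\pi(a)r_a^2\le\frac{36|G|L}n. \tag{9}$$

**(Part 2)** *Their mean.* By (2), each observed action outside $G$ has $\rho(a)\le36L/n$, and the unobserved actions have total mass at most $kL/n$. For $|r_a|\le1$ we have $\rho(a)=\pi(a)e^{-r_a}\le\pi(a)(1-r_a+r_a^2)$. Summing over $G$ gives
$$\sum_{a\in G}\pi(a)r_a\le\rho(A\setminus G)+\sum_{a\in G}\pi(a)r_a^2\le\frac{kL+36(k-|G|)L+36|G|L}{n}=\frac{37kL}n. \tag{10}$$

**(Part 3)** *The moment bound.* For every real $s$,
$$e^{s-s^2}\le1+s+s^2.$$
Indeed, for $s\le1$ we have $e^s\le1+s+s^2$, and for $s>1$ the left side is below $1$.

Since $w(a)\le e^{-\lambda\kappa(a)}$, equations (3) and (9) give $w(a)^\lambda\le\exp(-\lambda^2r_a^2-75\lambda^2kL/n)$ on $G$. By (9), (10) and $\lambda\ge1$, the left side of (6) is at most
$$e^{-75\lambda^2kL/n}\sum_{a\in G}\pi(a)\big(1+\lambda r_a+\lambda^2r_a^2\big)\le e^{-75\lambda^2kL/n}\Big(1+\frac{73\lambda^2kL}n\Big)\le1.\qquad\square$$

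**Proof of Theorem 4.** Note that $L>2$, $\sum_{n\le T}1/n\le L$ and $\log(eM/H)\le L$. If $400LD>T$, the claimed bound exceeds $HT$ and there is nothing to prove. Assume therefore that $400LD\le T$. Since $D_t\le D$, we have $\gamma_t=20\sqrt{LD_t/T}$. We bound the terms of Proposition 6.

**(Part 1)** *Failure and smoothing.* Lemmas 5 and 6 give $HT\,\mathbb P(\tau<T)\le H$. Also,
$$\sum_{t\le\tau}\gamma_t\log(eM/H)\le20L^{3/2}\sqrt{DT}.$$

**(Part 2)** *The weights.* Use $1-W_t\le\sum_h(1-w_t(x_h,a_h))$ and separate three kinds of visits.

First visits to pairs contribute at most $M$ in total.

A state or pair is visited at most once per episode. Hence the reciprocals of its positive counts, taken over its visits, sum to at most $L$. Visits to pairs of $Z_t$ at states with $k_t(x)=1$ therefore contribute at most $L^2|X|$.

Finally, let $v_t$ be the sum of $\kappa_t(x,a)$ over the pairs of $Z_t$ that are visited in episode $t$ and have $k_t(x)\ge2$. Put $V_t=\sum_{s\le t}v_s$. Since $k_s(x)$ is nondecreasing in $s$, the same harmonic bound gives
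$$V_t\le100L^2\sum_{x:\,k_t(x)\ge2}k_t(x)\le200L^2D_t.$$
Using $\sum_{t:v_t>0}v_t/\sqrt{V_t}\le2\sqrt{V_T}$, these visits contribute at most
$$\sum_{t:v_t>0}\frac{v_t}{\gamma_t}\le\frac{\sqrt{200}\,L\sqrt T}{20\sqrt L}\sum_{t:v_t>0}\frac{v_t}{\sqrt{V_t}}\le20L^{3/2}\sqrt{DT}.$$

**(Part 3)** *Conclusion.* Since $M+1=|X|+D$, Proposition 6 yields
$$R_T\le7\sigma\sqrt{HMT}+H(|X|+D)+L^2H|X|+40L^{3/2}H\sqrt{DT}.$$
We have $\sigma\sqrt{HMT}\le\sigma\sqrt{H|X|T}+H\sqrt{DT}$ and $D\le\sqrt{DT}$. The inequality $8\le3L^{3/2}$ completes the proof. □

**Proof of Proposition 5.** We use a change of measure in the style of Lai and Robbins (1985), on the two-chain layering. The configurator chooses the first transition freely, and all other transitions are fixed.

One state of layer 1 enters the bad chain with probability $3/4$, whatever the action. At each of the other $K=K_0-1$ states, action 2 enters the good chain and every other action enters the bad chain. Note that $|X|/2\le K<|X|$.

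Under the policy $\pi_0$, the agent always plays action 1. For $i\in[K]$, the policy $\pi_i$ differs only at state $i$, where it is uniform on actions 1 and 2. Let $N_i$ count the visits to state $i$, and put $\Delta=(H-2)/4$. The regret equals $\Delta\sum_i\mathbb E_0N_i$ under $\pi_0$, and is at least $\Delta\,\mathbb E_i[T-N_i]$ under $\pi_i$.

Set $n=\frac12\log_2(T/K)\in(0,T/2]$. If $\mathbb E_0N_i\ge n/2$ for all $i$, the regret under $\pi_0$ is at least $\Delta Kn/2$.

Otherwise, Markov's inequality gives $\mathbb P_0(N_i\le n)\ge1/2$ for some $i$. On histories possible under $\pi_0$, the likelihood ratio of $\pi_i$ to $\pi_0$ is $2^{-N_i}$. Hence $\mathbb P_i(N_i\le n)\ge2^{-n-1}$, and the regret under $\pi_i$ is at least
$$\Delta\cdot\frac T2\cdot2^{-n-1}=\frac{\Delta K2^n}4\ge\frac{\Delta Kn}4.$$
In both cases the regret is at least $cH|X|\log(T/|X|)$. □
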